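\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\mt}{\mu_{target}}
\newcommand{\st}{\sigma_{target}}
\newcommand{\mm}{\mu_{mvp}}
\newcommand{\sm}{\sigma_{mvp}}

\title{A Cauchy--Schwarz Proof of Portfolio Efficiency for Joint
Estimation-Robustness Optimization with Return and Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Kong, Ahipasaoglu and Qi recently studied the portfolio that meets a
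return target and a risk target over the largest possible uncertainty set.
They showed that it is mean-variance efficient and found it in closed form.
Their proof combines the S-procedure with a monotonicity analysis along the
efficient frontier. This paper proves the same result, including uniqueness
and all boundary cases, from the Cauchy--Schwarz inequality and the quadratic
formula. One robust constraint is a lower bound on the Sharpe ratio and the
other is a lower bound on the reciprocal of the standard deviation. A
nonnegative combination of these two quantities is a multiple of the
correlation with the proposed solution, so no other portfolio can match that
solution. We also show that uniqueness and efficiency persist under closed
convex constraints whenever the optimal size is positive.
\end{abstract}

\section{Introduction}

Two questions arise when an investor fixes a return target and a risk target,
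and then seeks the portfolio that meets them under the largest estimation
error. The first is whether this portfolio is efficient in the sense of
Markowitz \cite{Markowitz}. The second is where it lies on the efficient
frontier. Both were answered by Wang, Kong, Ahipasaoglu and Qi \cite{WKAQ}.
The purpose of this paper is to reach their answers by a shorter and more
elementary route.

\subsection{Robust optimization}

In robust optimization, a constraint is imposed for every parameter value in
an uncertainty set \cite{BEN}. Ellipsoidal sets for the expected return are
well understood when their size is fixed. Zhu, Coleman and Li \cite{ZCL}
showed that, for the ellipsoid based on the statistics of the sample mean, the
min-max portfolio is an ordinary mean-variance portfolio with a larger risk
aversion. Closed-form rules for several ellipsoidal models were derived by
P{\i}nar \cite{Pinar}. One may instead fix the required performance and
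maximize the size of the set, as in the info-gap theory of Ben-Haim
\cite{BenHaim}.

\subsection{JERO framework}

Joint Estimation and Robustness Optimization (JERO), due to Zhu, Xie and Sim
\cite{ZXS}, maximizes the size of an uncertainty set that is built from the
estimation procedure itself. With a return constraint alone, it selects a
portfolio of maximum Sharpe ratio. The JERO-MV model of \cite{WKAQ} adds a
risk constraint. The main result of that paper, stated there as Theorems 5
and 6, is that JERO-MV has a unique optimal portfolio, which is efficient and
is given by an explicit formula.

The only earlier proof known to us is the one in \cite{WKAQ}. It first
rewrites the risk constraint through the S-procedure and an eigenvalue
decomposition. It then differentiates the Sharpe ratio along the frontier,
reduces the problem to frontier portfolios, and locates the crossing of two
monotone functions. Finally, it estimates a discriminant to select a root and
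gives separate optimality arguments for two boundary regimes.

\subsection{Main contributions}

We assume none of the results of \cite{WKAQ}, and we obtain the following.

\begin{itemize}
\item[(i)] \textbf{The S-procedure is not needed.}
A single explicit parameter vector is the worst case for both return and risk
(Proposition~\ref{P:robust}).

\item[(ii)] \textbf{One inequality settles every regime.}
Proposition~\ref{P:cert} compares a candidate directly with all feasible
portfolios and yields optimality and uniqueness together. Its proof is the
chain \eqref{E:chain}. It needs no derivative, no reduction to the frontier
and no prior proof that an optimum exists. Theorems~\ref{T:A} and~\ref{T:B},
which are Theorems 5 and 6 of \cite{WKAQ}, follow by checking the signs of two
explicit coefficients.

\item[(iii)] \textbf{Efficiency survives convex constraints.}
This holds whenever the optimal size is positive, and it can fail otherwise
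(Proposition~\ref{P:convex}). This part is not used in (i) or (ii).
\end{itemize}

The ingredients are classical. The frontier formulas go back to Merton
\cite{Merton}, and the maximum of a linear function over an ellipsoid is a
basic tool of robust optimization \cite{BEN}. Maximizing the Sharpe ratio by
the Cauchy--Schwarz inequality is a standard device, see e.g.\
\cite[Section IV\,F]{Shinzato}. Proposition~\ref{P:cert} follows the familiar
pattern of multipliers with complementary slackness \cite[Section 5.5]{BV}.
The model, the solution formulas and the quadratic equation \eqref{E:quad}
come from \cite{WKAQ}. What we add is the observation that, after division by
the standard deviation, the Cauchy--Schwarz argument handles both JERO-MV
constraints at once.

Section~\ref{S:back} fixes the notation and Section~\ref{S:model} describes
the model. The main results are in Section~\ref{S:main}.
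Section~\ref{S:num} works through an example and Section~\ref{S:concl}
concludes. The proofs are collected in the appendices.

\section{Background on Portfolio Selection}\label{S:back}

Let $\hb\in\mathbb{R}^n$ be the estimated mean return and let $\hC$ be the
estimated covariance matrix, assumed positive definite. We write $\one$ for
the vector of ones and $\|\mathbf{x}\|_A:=\sqrt{\mathbf{x}^\top A\mathbf{x}}$.
A \emph{portfolio} is a vector $\w$ with $\one^\top\w=1$. Its return is
$\mu_\w:=\hb^\top\w$ and its standard deviation is
$\sigma_\w:=\|\w\|_{\hC}>0$. Proportional portfolios are equal, so for
portfolios the Cauchy--Schwarz inequality reads
\begin{equation}\label{E:CS}
 \w^\top\hC\bu\le\sigma_\w\sigma_\bu,
 \qquad\text{with equality only if }\w=\bu .
\end{equation}
A portfolio $\bu$ \emph{dominates} $\w$ if $\mu_\bu\ge\mu_\w$ and
$\sigma_\bu\le\sigma_\w$, with at least one inequality strict. A portfolio is
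\emph{efficient} if no portfolio dominates it.

Put $a:=\one^\top\hC^{-1}\one$ and $b:=\one^\top\hC^{-1}\hb$. The minimum
variance portfolio is $\w_{mvp}:=\hC^{-1}\one/a$, with return $\mm=b/a$ and
variance $\sm^2=1/a$. Define
\[
 \mu_0:=\|\hb-\mm\one\|_{\hC^{-1}},\qquad
 \w_0:=\frac{\hC^{-1}(\hb-\mm\one)}{\mu_0},\qquad
 \w(\gamma):=\w_{mvp}+\gamma\w_0 .
\]
We assume that $\hb$ is not a multiple of $\one$. This is also needed in
\cite{WKAQ}, since otherwise $\w_0$ is undefined. We have $\one^\top\w_0=0$,
so $\w(\gamma)$ is a portfolio, and by definition
\begin{equation}\label{E:Cw}
 \hC\w(\gamma)=\sm^2\one+\frac{\gamma}{\mu_0}(\hb-\mm\one).
\end{equation}
The next result is classical \cite{Merton}. We prove it for completeness.

\begin{proposition}\label{P:front}
The return and variance of $\w(\gamma)$ are $\mu(\gamma)=\mm+\mu_0\gamma$ and
$\sigma(\gamma)^2=\sm^2+\gamma^2$. The efficient portfolios are exactly the
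$\w(\gamma)$ with $\gamma\ge0$.
\end{proposition}

\section{JERO-MV Model}\label{S:model}

For a size $r\ge0$, the uncertainty set and the covariance matrix attached to
a mean vector $\bb$ are, as in \cite{ZXS,WKAQ},
\[
 \mathcal{E}(r):=\{\bb \mid \|\bb-\hb\|_{\hC^{-1}}\le d(r)\},
 \quad d(r):=\sqrt{e^{2r}-1},\qquad
 C_{\bb}:=\hC+(\bb-\hb)(\bb-\hb)^\top .
\]
Given targets $\mt$ and $\st>0$, JERO-MV maximizes $r$ over all $r\ge0$ and
all portfolios $\w$ such that
\[
 \bb^\top\w\ge\mt\quad\text{and}\quad \w^\top C_{\bb}\w\le\st^2
 \qquad\text{for all }\bb\in\mathcal{E}(r).
\]
The first formula below is from \cite{ZXS} and the second is equivalent to
\cite[Proposition 2]{WKAQ}. One short computation gives both.

\begin{proposition}\label{P:robust}
For every portfolio $\w$ and every $r\ge0$,
\[
 \min_{\bb\in\mathcal{E}(r)}\bb^\top\w=\mu_\w-d(r)\sigma_\w,
 \qquad
 \max_{\bb\in\mathcal{E}(r)}\w^\top C_{\bb}\w=e^{2r}\sigma_\w^2 .
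\]
\end{proposition}

Hence JERO-MV takes the following form:
\begin{equation}\label{E:model}
\begin{array}{lll}
 \max\limits_{r,\,\w} & r & \\[1ex]
 \text{s.t.} & d(r)\le(\mu_\w-\mt)/\sigma_\w & \text{(return constraint)}\\[1ex]
 & e^r/\st\le1/\sigma_\w & \text{(risk constraint)}\\[1ex]
 & \one^\top\w=1,\quad r\ge0. &
\end{array}
\end{equation}

\section{Efficient Portfolio by JERO-MV}\label{S:main}

In \eqref{E:model}, the left-hand sides of the two constraints are strictly
increasing functions of $r$ alone. The right-hand sides are linear functions
of the unit vector $\w/\sigma_\w$, because $\one^\top\w=1$. This suggests
adding the two constraints with suitable weights.

\begin{proposition}\label{P:cert}
Let $(r_*,\w_*)$ be feasible for \eqref{E:model}, and suppose that
\begin{equation}\label{E:pq}
 \hC\w_*=p\,\one+q\,(\hb-\mt\one)\qquad\text{with } p,q\ge0 .
\end{equation}
Suppose also that the risk constraint is binding if $p>0$, and that the return
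constraint is binding if $q>0$. Then $(r_*,\w_*)$ is the unique optimal
solution of \eqref{E:model}.
\end{proposition}

The hypotheses are easy to check at $\w_*=\w(\gamma)$. Put
$\delta:=\mm-\mt$. By \eqref{E:Cw}, the identity in \eqref{E:pq} holds with
\begin{equation}\label{E:coef}
 p=\sm^2-\frac{\gamma\delta}{\mu_0},\qquad q=\frac{\gamma}{\mu_0}.
\end{equation}
To see which constraint binds, define
\[
 \varphi(\gamma):=\sigma(\gamma)^2+(\mu(\gamma)-\mt)^2
 =\sm^2+\gamma^2+(\delta+\mu_0\gamma)^2 .
\]
Say that $\w(\gamma)$ \emph{meets the targets} if $\mu(\gamma)\ge\mt$ and
$\sigma(\gamma)\le\st$. In that case, squaring turns the return and risk
constraints into $e^{2r}\sigma(\gamma)^2\le\varphi(\gamma)$ and
$e^{2r}\sigma(\gamma)^2\le\st^2$. Therefore $\w(\gamma)$ is feasible together
with
\begin{equation}\label{E:r}
 r(\gamma):=\frac12\ln\frac{\min\{\varphi(\gamma),\,\st^2\}}{\sigma(\gamma)^2}\ \ge0 .
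\end{equation}
At this pair, the return constraint binds if $\varphi(\gamma)\le\st^2$, and
the risk constraint binds if $\varphi(\gamma)\ge\st^2$. Both bind when
\begin{equation}\label{E:quad}
 \varphi(\gamma)-\st^2
 =(1+\mu_0^2)\gamma^2+2\mu_0\delta\gamma+\delta^2+\sm^2-\st^2=0 .
\end{equation}
If the roots of \eqref{E:quad} are real, the larger one is
\begin{equation}\label{E:root}
 \gamma_+:=\frac{\mu_0(\mt-\mm)+\sqrt{\Delta}}{1+\mu_0^2},
 \qquad \Delta:=(1+\mu_0^2)(\st^2-\sm^2)-\delta^2 .
\end{equation}
This is the formula of \cite{WKAQ}. Indeed, for $\st\ge\sm$ let
$\mu_{\sigma target}$ be the return of the efficient portfolio with standard
deviation $\st$. Proposition~\ref{P:front} gives
$(\mu_{\sigma target}-\mm)^2=\mu_0^2(\st^2-\sm^2)$, and a difference of
squares gives the expression used there:
\[
 \Delta=\st^2-\sm^2+(\mu_{\sigma target}-\mt)(\mu_{\sigma target}+\mt-2\mm).
\]

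\subsection{The case: $\mt\ge\mm$}

Let $\sigma_{\mu target}$ be the standard deviation of the efficient portfolio
with return $\mt$.

\begin{theorem}\label{T:A}
If $\mt\ge\mm$ and $\st\ge\sigma_{\mu target}$, then JERO-MV has a unique
optimal portfolio. It is efficient and equals $\w_{mvp}+\gamma_+\w_0$, with
$\gamma_+$ given by \eqref{E:root}.
\end{theorem}

\subsection{The case: $\mt<\mm$}

Here $b-a\mt=\delta/\sm^2>0$, so we may form the tangent portfolio
\[
 \w_T:=\frac{\hC^{-1}(\hb-\mt\one)}{b-a\mt}.
\]
Let $\mu_T$ and $\sigma_T$ be its return and standard deviation. The two
thresholds of \cite{WKAQ} are the positive numbers defined by
\[
 \sigma_\ell^2:=\sm^2+(\mm-\mt)^2,\qquad
 \sigma_u^2:=\sigma_T^2+(\mu_T-\mt)^2 .
\]

\begin{theorem}\label{T:B}
If $\mt<\mm$ and $\st\ge\sm$, then JERO-MV has a unique optimal portfolio. It
is efficient and equals
\[
 \begin{cases}
  \w_{mvp} & \text{if } \st\le\sigma_\ell,\\
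  \w_{mvp}+\gamma_+\w_0 & \text{if } \sigma_\ell<\st<\sigma_u,\\
  \w_T & \text{if } \st\ge\sigma_u .
 \end{cases}
\]
\end{theorem}

\begin{remark}
The three regimes correspond to $q=0$, to $p,q>0$ and to $p=0$ in
\eqref{E:coef}. In both theorems, the optimal size is \eqref{E:r} evaluated at
the optimal $\gamma$.
\end{remark}

\subsection{Including more constraints}

Now add the constraint $\w\in\mathcal{P}$ to \eqref{E:model}. For long-only
portfolios, efficiency of the solution is observed numerically in
\cite[Section 5.1]{WKAQ} and is explained there through the Sharpe ratio.
Inequality \eqref{E:CS} gives a general statement.

\begin{proposition}\label{P:convex}
Let $\mathcal{P}$ be closed and convex, and suppose that the constrained
problem has a feasible pair with $r>0$. Then it has a unique optimal
portfolio, and no portfolio in $\mathcal{P}$ dominates it.
\end{proposition}

The condition $r>0$ cannot be dropped. Take $\hC=I_3$, $\hb=(1,1,0)^\top$,
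$\mathcal{P}=\mathbb{R}^3_+$ and $\mt=\st=1$. Only $r=0$ is feasible, and
$(t,1-t,0)^\top$ is optimal for every $t\in[0,1]$. The portfolio with $t=1/2$
dominates all the others in this family.

\section{Numerical Illustration}\label{S:num}

\begin{example}
Let $\hC=2I_2$ and $\hb=(4,0)^\top$. Then $\sm=1$, $\mm=\mu_0=2$ and
$\w(\gamma)=\frac12(1+\gamma,\,1-\gamma)^\top$. For $\mt=1$ the thresholds are
$\sigma_\ell^2=2$ and $\sigma_u^2=30$. Table~\ref{Tab} gives the exact
solution and its coefficients in one instance of each regime.
\end{example}

\begin{table}[ht]
\centering
\caption{Optimal solutions and the coefficients that certify them}\label{Tab}
\smallskip
\begin{tabular}{cccccccl}
\hline
$\mt$ & $\st^2$ & $\gamma$ & $\w_*^\top$ & $e^{2r_*}$ & $p$ & $q$ & Binding\\
\hline
$7$ & $11$  & $3$ & $(2,-1)$     & $11/10$ & $17/2$ & $3/2$ & both\\
$1$ & $3/2$ & $0$ & $(1/2,1/2)$  & $3/2$   & $1$    & $0$   & risk\\
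$1$ & $11$  & $1$ & $(1,0)$      & $11/2$  & $1/2$  & $1/2$ & both\\
$1$ & $36$  & $2$ & $(3/2,-1/2)$ & $6$     & $0$    & $1$   & return\\
\hline
\end{tabular}
\end{table}

The first row satisfies the hypotheses of Theorem~\ref{T:A}, since
$\sigma_{\mu target}^2=29/4$. There, \eqref{E:quad} has the two positive roots
$1$ and $3$. Thus the assertion in \cite[Appendix D]{WKAQ} that this equation
has only one positive root does not always hold. The theorem is unaffected:
the proof below shows that the larger root always meets the targets, whereas
here $\w(1)$ has return $4<\mt$.

\section{Conclusion}\label{S:concl}

The JERO-MV portfolio is the unique maximizer of a nonnegative combination of
the Sharpe ratio and the reciprocal of the standard deviation, and this fact
is an instance of the Cauchy--Schwarz inequality. The efficiency theorem of
\cite{WKAQ}, with its formula and its two thresholds, then reduces to solving
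one quadratic equation and checking two signs. It would be interesting to know
which other robust constraints admit a certificate of this kind.

\appendix

\section*{Appendix A\quad Proof of Proposition \ref{P:front}}

Since $\one^\top\w_0=0$, we have $\hb^\top\w_0=(\hb-\mm\one)^\top\w_0=\mu_0$,
which gives $\mu(\gamma)$. By \eqref{E:Cw}, every portfolio $\w$ satisfies
\[
 \w^\top\hC\w(\gamma)=\sm^2+\gamma(\mu_\w-\mm)/\mu_0 .
\]
The choice $\w=\w(\gamma)$ gives $\sigma(\gamma)^2$. If $\gamma=0$, or if
$\gamma>0$ and $\mu_\w\ge\mu(\gamma)$, the right-hand side is at least
$\sigma(\gamma)^2$. Then \eqref{E:CS} gives $\sigma_\w>\sigma(\gamma)$ unless
$\w=\w(\gamma)$. So $\w(\gamma)$ is efficient for every $\gamma\ge0$, and any
other portfolio $\w$ is dominated by $\w(\gamma)$ with
$\gamma=\max\{0,(\mu_\w-\mm)/\mu_0\}$. \hfill$\Box$

\section*{Appendix B\quad Proof of Proposition \ref{P:robust}}

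Put $x:=(\bb-\hb)^\top\w$, so that $\bb^\top\w=\mu_\w+x$ and
$\w^\top C_{\bb}\w=\sigma_\w^2+x^2$. On $\mathcal{E}(r)$, the Cauchy--Schwarz
inequality gives $|x|\le\|\bb-\hb\|_{\hC^{-1}}\sigma_\w\le d(r)\sigma_\w$. The
point $\bb=\hb-d(r)\hC\w/\sigma_\w$ lies in $\mathcal{E}(r)$ and has
$x=-d(r)\sigma_\w$. Both formulas follow, since $1+d(r)^2=e^{2r}$.
\hfill$\Box$

\section*{Appendix C\quad Proof of Proposition \ref{P:cert}}

Let $h(r):=p\,e^r/\st+q\,d(r)$. It is strictly increasing, because $p,q\ge0$
and $\hC\w_*\ne0$. For any feasible pair $(r,\w)$, the two constraints,
\eqref{E:pq} and \eqref{E:CS} give in turn
\begin{equation}\label{E:chain}
 h(r)\ \le\ \frac{p+q(\mu_\w-\mt)}{\sigma_\w}
 \ =\ \frac{\w^\top\hC\w_*}{\sigma_\w}\ \le\ \sigma_{\w_*} .
\end{equation}
At $(r_*,\w_*)$ both inequalities are equalities, the first by the hypothesis
on binding constraints. Hence $h(r)\le\sigma_{\w_*}=h(r_*)$, that is,
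$r\le r_*$. If $r=r_*$, equality holds throughout \eqref{E:chain}, and
\eqref{E:CS} forces $\w=\w_*$. \hfill$\Box$

\section*{Appendix D\quad Proof of Theorem \ref{T:A}}

Here $\delta\le0$. Put $\gamma_m:=-\delta/\mu_0\ge0$. Then
$\mu(\gamma_m)=\mt$, and so $\varphi(\gamma_m)=\sigma_{\mu target}^2\le\st^2$.
Since its leading coefficient is positive, \eqref{E:quad} has real roots and
$\gamma_+\ge\gamma_m$. Thus $\mu(\gamma_+)\ge\mt$ and
$\sigma(\gamma_+)^2\le\varphi(\gamma_+)=\st^2$. So $\w(\gamma_+)$ meets the
targets, and both constraints bind at $r(\gamma_+)$. The coefficients
\eqref{E:coef} are nonnegative because $\gamma_+\ge0\ge\delta$.
Proposition~\ref{P:cert} gives optimality and uniqueness, and
Proposition~\ref{P:front} gives efficiency. \hfill$\Box$

\section*{Appendix E\quad Proof of Theorem \ref{T:B}}

Here $\delta>0$, so on $[0,\infty)$ we have $\mu(\gamma)>\mt$ and $\varphi$ is
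strictly increasing. The coefficients \eqref{E:coef} are nonnegative on
$[0,\gamma_T]$, where $\gamma_T:=\mu_0\sm^2/\delta$. At $\gamma_T$ we have
$p=0$ and $q=\sm^2/\delta=1/(b-a\mt)$, so $\w(\gamma_T)=\w_T$. Hence
$\varphi(0)=\sigma_\ell^2$ and $\varphi(\gamma_T)=\sigma_u^2$. Choose $\gamma$
as follows.
\begin{itemize}
\item If $\st\le\sigma_\ell$, take $\gamma=0$. Then $q=0$ and
$\varphi(\gamma)\ge\st^2$.
\item If $\sigma_\ell<\st<\sigma_u$, take the root of $\varphi(\gamma)=\st^2$
in $(0,\gamma_T)$. It is $\gamma_+$, because $\varphi$ increases to its right.
\item If $\st\ge\sigma_u$, take $\gamma=\gamma_T$. Then $p=0$ and
$\varphi(\gamma)\le\st^2$.
\end{itemize}
We have $\sigma(\gamma)\le\st$, by hypothesis in the first case and because
$\sigma(\gamma)^2\le\varphi(\gamma)$ in the other two. So $\w(\gamma)$ meets
the targets. In each case, every constraint with a positive coefficient binds
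at $r(\gamma)$. Propositions~\ref{P:cert} and~\ref{P:front} complete the
proof. \hfill$\Box$

\section*{Appendix F\quad Proof of Proposition \ref{P:convex}}

Write the constraints as $d(r)\sigma_\w\le\mu_\w-\mt$ and
$e^r\sigma_\w\le\st$. The feasible set is closed. It is bounded because $r\ge0$
and $\sm\le\sigma_\w\le e^{-r}\st$. So an optimal size $r_*>0$ is attained.
Suppose that $\w\ne\w'$ are both optimal. Their midpoint $\bu$ is a portfolio
in $\mathcal{P}$, and \eqref{E:CS} gives
$\sigma_\bu<(\sigma_\w+\sigma_{\w'})/2$. As $d(r_*)>0$, both constraints hold
strictly at $(r_*,\bu)$. Then $r_*$ could be increased, a contradiction.
Finally, a portfolio in $\mathcal{P}$ dominating the optimal one would also be
feasible at $r_*$, contrary to uniqueness. \hfill$\Box$

\begin{thebibliography}{10}

\bibitem{Markowitz}
Markowitz, H.: Portfolio selection.
Journal of Finance \textbf{7}(1), 77--91 (1952)

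\bibitem{WKAQ}
Wang, Y., Kong, L., Ahipasaoglu, S.D., Qi, H.: Portfolio selection by joint
estimation-robustness optimization with the return and risk constraints.
arXiv:2610.17756 (2026)

\bibitem{BEN}
Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization.
Princeton University Press (2009)

\bibitem{ZCL}
Zhu, L., Coleman, T.F., Li, Y.: Min-max robust and CVaR robust mean-variance
portfolios. Journal of Risk \textbf{11}(3) (2009)

\bibitem{Pinar}
P{\i}nar, M.\c{C}.: On robust mean-variance portfolios.
Optimization (2016). doi:10.1080/02331934.2015.1132216

\bibitem{BenHaim}
Ben-Haim, Y.: Info-Gap Decision Theory: Decisions Under Severe Uncertainty,
2nd edn. Academic Press (2006)

\bibitem{ZXS}
Zhu, T., Xie, J., Sim, M.: Joint estimation and robustness optimization.
Management Science \textbf{68}(3), 1659--1677 (2022)

\bibitem{Merton}
Merton, R.C.: An analytic derivation of the efficient portfolio frontier.
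Journal of Financial and Quantitative Analysis \textbf{7}(4), 1851--1872 (1972)

\bibitem{Shinzato}
Shinzato, T.: Pythagorean theorem of Sharpe ratio. arXiv:1703.02777 (2017)

\bibitem{BV}
Boyd, S., Vandenberghe, L.: Convex Optimization.
Cambridge University Press (2004)

\end{thebibliography}

\end{document}
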